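\documentclass[preprint,10pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assum}{Assumption}[section]
\newdefinition{defn}{Definition}[section]
\newdefinition{rem}{Remark}[section]
\newproof{pf}{\textbf{Proof}}
\renewcommand*{\qed}{\hfill\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\yr}{y_{\mathrm{ref}}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}
\begin{frontmatter}

\title{Funnel control of semilinear heat equations beyond relative degree one:\\ the critical Lipschitz constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

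\begin{abstract}
Funnel control is studied for a heat equation with $C^2$ actuator and sensor profiles $b$ and $c$ and an unknown time-invariant reaction term $f(z,x)$, which is $L$-Lipschitz in the state $x$. Let $L^*$ be the supremum of those $L$ for which every prescribed funnel can be enforced by some causal controller. Boundedness of the signals on the infinite horizon is not required. For relative degree one, $L^*=\infty$. We determine $L^*$ in three further configurations. If the profiles overlap and are orthogonal, then $L^*=|\langle\Delta b,c\rangle|/\int|bc|$. If, in one space dimension, they lie on opposite sides of a point and vanish there like powers, then $L^*=\infty$, although the relative degree can be arbitrarily high. If the sensor is separated from the actuator and from the boundary, then $L^*=0$, even for adaptive controllers that measure the whole state. These cases cover all spline profiles supported on intervals inside a rod. For the core temperature of a slab heated through its faces, the best worst-case tracking error is shown to be of exact order $1/\log(1/L)$ as $L\to0$.
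\end{abstract}

\end{frontmatter}

\section{Introduction}

A funnel controller keeps the tracking error below a prescribed time-dependent bound while using only structural information on the plant. The method was introduced by \cite{IRS} for relative degree one and extended to higher relative degree by \cite{BLR}; see \cite{survey} for a survey. Linear distributed parameter systems were treated through the Byrnes--Isidori form in \cite{IST}, and infinite-dimensional internal dynamics in \cite{BPS}. Our starting point is the work of \cite{HWD} on semilinear systems $\dot x=Ax+f(x)+bu$, $y=\langle x,c\rangle$, with $b\in D(A)$, $c\in D(A^*)$ and a uniformly Lipschitz nonlinearity. They prove that the standard funnel controller succeeds, without any knowledge of $f$, when $\langle b,c\rangle>0$ and the internal dynamics are bounded-input-state bounded-output (BISBO) stable. They ask for extensions to higher relative degree and to boundary control.

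Semilinear internal dynamics with unbounded operators have since been studied in \cite{HHSW}. Boundary control is available for the collocated heat equation \citep{RS}, for the monodomain equations \citep{BBPR} and for passive systems \citep{PRS,GHPR}. The integral of a passive output, a counterpart of relative degree two, is tracked in \cite{HR}. All these results are sufficient conditions. They leave open which placements of the actuator and of the sensor allow an unknown Lipschitz nonlinearity to be overcome at all.

This paper addresses that question for the semilinear heat equation. We compute the critical Lipschitz constant $L^*$ up to which every funnel can be enforced, where all causal controllers compete and no bound on the input is imposed (Theorem \ref{main}). The answer is not determined by the relative degree. For overlapping profiles, $L^*$ is infinite at relative degree one, has an explicit finite value at relative degree two, and is zero beyond. For profiles on a rod that touch at one point with finite order, $L^*$ is infinite however high the relative degree is. For an interior sensor at a positive distance from the actuators, $L^*=0$, and the worst-case error is at least of order $1/\log(1/L)$. This bound also covers boundary control, and it is attained for a slab. The plants in the negative parts of Theorem \ref{main} are autonomous and free of noise, so a controller may try to identify $f$ on line. The reaction term is allowed to depend on the space variable.

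Limits that hold for all feedback laws were established by \cite{XG} for scalar discrete-time systems with an unknown Lipschitz function. From their work we take the idea of choosing the unknown function on values that the trajectory has not yet visited. For parabolic equations, \cite{KK} showed that boundary feedback cannot assign arbitrary gains, and \cite{HL} recently showed that multiplicative noise can destroy null controllability by one localized adapted control. By contrast, a \emph{known} Lipschitz reaction term does not prevent approximate controllability from an open set \citep{FPZ}. Our lower bound uses a weight of the type of \cite{FI}, but no Carleman estimate. Two of our controllers have the internal model structure of \cite{GM}.

Section \ref{class} describes the systems and the objective and states the main theorem. Section \ref{proofs} contains the proofs. A rod and a slab are treated in Section \ref{appl}, and Section \ref{concl} lists what remains open.

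\section{System class and control objective}\label{class}

\subsection{General framework}

Let $\Omega\subset\R^n$ be a bounded smooth domain, let $H=L^2(\Omega)$ with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $A$ be the Dirichlet Laplacian. We consider
\begin{equation}\label{sys}
\partial_tx=\Delta x+f(z,x)+b(z)u(t),\qquad x|_{\partial\Omega}=0,\qquad x(0)=x_0\in H,\qquad y(t)=\langle x(t),c\rangle .
\end{equation}

\begin{assum}\label{Abc}
The profiles $b,c\in C^2(\overline\Omega)$ are nonzero and vanish on $\partial\Omega$.
\end{assum}

\begin{assum}\label{Af}
The reaction term belongs to the set $\mathcal F_L$ of measurable functions $f:\Omega\times\R\to\R$ such that $|f(z,0)|\le1$ and $|f(z,x)-f(z,x')|\le L|x-x'|$.
\end{assum}

Thus $b,c\in D(A)=D(A^*)$ and $f$ is uniformly Lipschitz on $H$, as in \cite{HWD}, but nothing is assumed about $\langle b,c\rangle$. Every $u\in L^2_{\rm loc}(\R^+)$ produces a unique global mild solution. The letter $C$ denotes positive constants that may change from line to line.

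\subsection{Control objective}

Let $\Phi$ be the set of $\phi\in W^{1,\infty}(\R^+)$ with $\inf\phi>0$. Given $\phi\in\Phi$ and $\yr\in W^{1,\infty}(\R^+)$, the error $e=y-\yr$ has to satisfy
\begin{equation}\label{funnel}
\phi(t)|e(t)|<1\qquad\text{for all }t\ge0 .
\end{equation}
To speak about all controllers at once, we retain one property of feedback: two plants that have behaved identically so far have received the same input.

\begin{defn}\label{strategy}
Fix $x_0$. A \emph{strategy} on a family of reaction terms assigns to each member $f$ an input $u^f\in L^2_{\rm loc}(\R^+)$, with state $x^f$, such that the following holds for every $s>0$. If $f$ and $g$ take the same values along $x^f$ almost everywhere on $(0,s)\times\Omega$, then $u^f=u^g$ and $x^f=x^g$ up to time $s$.
\end{defn}

Consider any causal feedback law whose closed loop has, for every $f$ in the family, a global solution that is unique on each bounded interval. It defines a strategy, because under the above condition $x^f$ also solves the closed loop of $g$ on $[0,s]$. The law may be nonlinear, dynamic or adaptive. It may use the whole past of the state, as well as $b$, $c$, $L$ and the future of $\yr$ and $\phi$.

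We say that \emph{funnel control is feasible on $\mathcal F_L$} if, for all $x_0\in H$, $\yr\in W^{1,\infty}(\R^+)$ and $\phi\in\Phi$ with $\phi(0)|e(0)|<1$, some strategy achieves \eqref{funnel} for every $f\in\mathcal F_L$. Let $L^*\in[0,\infty]$ be the supremum of the $L>0$ with this property, with $L^*=0$ if there are none.

\begin{thm}\label{main}
Let Assumption \ref{Abc} hold.
\begin{enumerate}
\item[(a)] If $\langle b,c\rangle\neq0$, then $L^*=\infty$.
\item[(b)] If $\langle b,c\rangle=0$ and $bc\not\equiv0$, then
\[
L^*=\frac{|\langle\Delta b,c\rangle|}{\int_\Omega|b(z)c(z)|\,dz}.
\]
\item[(c)] Let $\Omega$ be an interval containing $0$. Suppose that $b=0$ for $z>0$, that $c=0$ for $z<0$, and that for some $p,q>0$ the limits $\lim_{z\uparrow0}b(z)/|z|^p$ and $\lim_{z\downarrow0}c(z)/z^q$ are finite and nonzero. Then $L^*=\infty$.
\item[(d)] If $\supp c\subset\Omega\setminus\supp b$, then $L^*=0$.
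\end{enumerate}
\end{thm}

Part (a) is essentially the result of \cite{HWD} and is included for comparison. In part (c) the transfer function decays like $|s|^{-(p+q+3)/2}$, so the relative degree can be arbitrarily high.

\begin{rem}
Feasibility, as defined here, does not include boundedness of $u$ and $x$ on $\R^+$. That is a separate matter, which requires a condition on the internal dynamics such as BISBO stability. The negative results hold a fortiori if boundedness is demanded.
\end{rem}

\section{Determination of the critical Lipschitz constant}\label{proofs}

\subsection{Overlapping profiles}

Put $\gamma_1=\langle b,c\rangle$ and $\gamma_2=\langle Ab,c\rangle$. Parts (a) and (b) of Theorem \ref{main} follow from the next two propositions.

\begin{prop}\label{pos}
Let $\gamma=\gamma_1$ if $\gamma_1\ne0$ and $\gamma=\gamma_2$ otherwise. Assume that $\phi(0)|e(0)|<1$ and set
\[
v=\frac{-\sgn(\gamma)\,e}{1-\phi^2e^2}.
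\]
If $\gamma_1\neq0$, take $u=v$. If $\gamma_1=0$ and $L\int|bc|<|\gamma_2|$, take $u=\dot v+v$. In both cases the closed loop has, for every $f\in\mathcal F_L$, a unique global solution, and \eqref{funnel} holds.
\end{prop}

\begin{pf}
In the first case put $\eta=x$ and $\delta=|\gamma_1|$. In the second put $\eta=x-bv$ and $\delta=|\gamma_2|-L\int|bc|$; the closed loop is then equivalent to
\[
\dot\eta=A\eta+v\,(Ab+b)+f(\cdot,\eta+bv).
\]
In both cases $y=\langle\eta,c\rangle$, so $v$ is a locally Lipschitz function of $(t,\eta)$ inside the funnel. Hence there is a unique maximal mild solution. Since $c\in D(A)$, the output is differentiable along it, and $v$ is locally Lipschitz in time. We have
\[
\sgn(e)\,\dot y\le C(1+\|\eta\|)-\delta|v|,
\]
where in the second case we used $|\langle f(\cdot,\eta+bv),c\rangle|\le C(1+\|\eta\|)+L|v|\int|bc|$. Therefore $r=\phi|e|$ satisfies, almost everywhere,
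\[
\dot r\le C(1+\|\eta\|)-\frac{\delta r}{1-r^2}.
\]
It follows that $r(t)/(1-r(t)^2)$, and with it $|v(t)|$, is at most $C(1+\max_{[0,t]}\|\eta\|)$. The variation of constants formula now gives $\|\eta(t)\|\le\|\eta(0)\|+C\int_0^t(1+\max_{[0,s]}\|\eta\|)\,ds$. By Gronwall's lemma, on bounded time intervals $\eta$ is bounded and $r$ stays away from $1$. The solution is thus global.\qed
\end{pf}

\begin{prop}\label{neg}
Let $\gamma_1=0$ and $L\int|bc|>|\gamma_2|$. There are $f_+,f_-\in\mathcal F_L$ and $\kappa,t_1>0$ such that, for any common initial state and any two inputs $u_\pm$, the outputs of the two plants satisfy $y_+(t)-y_-(t)\ge\kappa t$ on $[0,t_1]$. In particular, no funnel of constant radius $\kappa t_1/2$ can be enforced on $\mathcal F_L$.
\end{prop}

\begin{pf}
Choose $\epsilon>0$ so small that $\Omega_\epsilon=\{|c|\ge\epsilon\}$ and $\beta=\int_{\Omega_\epsilon}|bc|$ satisfy $L\beta>|\gamma_2|$. Define
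\[
f_\pm(z,x)=\pm1_{\Omega_\epsilon}(z)\sgn(c(z))\,(1+L|x|),\qquad \psi=1_{\Omega_\epsilon}\sgn(b)\,|c|,
\]
so that $\langle b,\psi\rangle=\beta$. Let $w=x_+-x_-$, $v(t)=\int_0^t(u_+-u_-)$ and $F=f_+(\cdot,x_+)-f_-(\cdot,x_-)$. Then
\begin{equation}\label{Fc}
\langle F,c\rangle\ge\epsilon\|F\|_{L^1},\qquad \langle F,c\rangle\ge2\int_{\Omega_\epsilon}|c|+L|\langle w,\psi\rangle| .
\end{equation}
An integration by parts gives
\begin{equation}\label{wrep}
w(t)=b\,v(t)+\int_0^t\ee^{(t-s)A}\big(v(s)Ab+F(s)\big)\,ds .
\end{equation}
Put $m_1(t)=\int_0^t\langle F,c\rangle$ and $m_2(t)=\int_0^t|v|$. The semigroup is contractive on $L^1$, so pairing \eqref{wrep} with $\psi$ yields $\beta|v|\le|\langle w,\psi\rangle|+C(m_1+m_2)$. Integrating and using \eqref{Fc},
\[
\beta m_2\le m_1/L+Ct\,(m_1+m_2).
\]
Next we pair \eqref{wrep} with $c$. Since $\gamma_1=0$ and $\|\ee^{sA}c-c\|_\infty\le s\|\Delta c\|_\infty$, we obtain for small $t$
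\[
y_+-y_-\ge m_1-|\gamma_2|m_2-Ct\,(m_1+m_2)\ge\Big(1-\frac{|\gamma_2|}{L\beta}-Ct\Big)m_1 .
\]
The constants do not depend on the inputs, and $m_1(t)\ge2t\int_{\Omega_\epsilon}|c|$.\qed
\end{pf}

\subsection{Touching profiles}

We now work under the hypotheses of Theorem \ref{main}(c). Accurate tracking creates a very large state under the actuator, and $f$ turns this state into a very large disturbance. In one dimension, however, everything that happens to the left of $0$ reaches the sensor through a single scalar channel, which the input can cancel. The resulting triangular structure is captured by a weight.

\begin{prop}\label{touch}
For each $L>0$ there are constants $a,C_L>0$ and a family of causal linear output feedbacks, indexed by $\epsilon\in(0,1]$, with the following property. For every $f\in\mathcal F_L$, every $x_0\in H$ and every Lipschitz reference $r$ with $r(0)=y(0)$, the closed loop has a unique solution, with $u\in L^2_{\rm loc}(\R^+)$, and
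\begin{equation}\label{toucherr}
|y(t)-r(t)|\le C_L\,\epsilon\,\ee^{at}\big(1+\|x_0\|+\|\dot r\|_\infty\big),\qquad t\ge0 .
\end{equation}
\end{prop}

\begin{pf}
There are four steps. In the first three, $\re s\ge a_0$ with $a_0\ge1$ large and fixed, and constants depend only on $\Omega$, $b$ and $c$. We write $k=\sqrt s$, $\lambda=1/|k|$ and $m=p+q$. Note that $\re k\ge1/(2\lambda)$.

\textit{Step 1: the resolvent.} Let $\Omega=(z_-,z_+)$ and
\[
\varphi_-(z)=\ee^{kz}-\ee^{k(2z_--z)},\qquad \varphi_+(z)=\ee^{-kz}-\ee^{k(z-2z_+)},\qquad W=2k\big(1-\ee^{-2k(z_+-z_-)}\big).
\]
The kernel of $(s-A)^{-1}$ is $R(z,\zeta)=\varphi_-(\min(z,\zeta))\,\varphi_+(\max(z,\zeta))/W$, and $|R(z,\zeta)|\le C\lambda\ee^{-|z-\zeta|/2\lambda}$. Put $I_b=\int\varphi_-b$ and $I_c=\int\varphi_+c$. After rescaling $z$ by $\lambda$, dominated convergence shows that $k^{p+1}I_b$ and $k^{q+1}I_c$ have nonzero limits as $|s|\to\infty$, uniformly in the argument of $s$. The transfer function is $G=I_bI_c/W$. Hence, for large $a_0$,
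\begin{equation}\label{Gsize}
|I_b|\asymp\lambda^{p+1},\qquad |I_c|\asymp\lambda^{q+1},\qquad |G|\asymp\lambda^{m+3}.
\end{equation}
The functions $R_b=(s-A)^{-1}b$ and $R_c=(s-A)^{-1}c$ satisfy
\begin{equation}\label{RbRc}
\begin{aligned}
R_b&=\varphi_+I_b/W\ \text{ for }z\ge0,&\qquad |R_b|&\le C\lambda^2(\lambda+|z|)^p\ \text{ for }z\le0,\\
R_c&=\varphi_-I_c/W\ \text{ for }z\le0,& |R_c|&\le C\lambda^2(\lambda+z)^q\ \text{ for }z\ge0 .
\end{aligned}
\end{equation}
Introduce the decreasing weight
\[
\rho(z)=\epsilon^{-m}(\epsilon+|z|)^p\quad(z\le0),\qquad \rho(z)=(\epsilon+z)^{-q}\quad(z\ge0),
\]
and write $\varrho=\rho(\zeta)/\rho(z)$. Then $1/\rho\le C$ and $\varrho\le(1+|z-\zeta|/\epsilon)^m$. Together with \eqref{Gsize} and \eqref{RbRc}, this gives
\begin{equation}\label{crude}
\varrho|R|\le C\lambda\max(1,\lambda/\epsilon)^m,\qquad |R_b|/\rho\le C\lambda^2\max(\lambda,\epsilon)^m,\qquad \rho|R_c|\le C\lambda^2\max(1,\lambda/\epsilon)^m .
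\end{equation}

\textit{Step 2: the zero dynamics.} Let $R_0(z,\zeta)=R(z,\zeta)-R_b(z)R_c(\zeta)/G$. We claim that
\begin{equation}\label{key}
\varrho\,|R_0(z,\zeta)|\le C\lambda\qquad\text{whenever }\lambda\ge\epsilon .
\end{equation}
If $\zeta\le0\le z$, then $R_0=0$ by \eqref{RbRc}. If $z\le0\le\zeta$, the claim follows from
\[
\varrho=(1+|z|/\epsilon)^{-p}(1+\zeta/\epsilon)^{-q},\qquad |R_b(z)R_c(\zeta)/G|\le C\lambda(1+|z|/\lambda)^p(1+\zeta/\lambda)^q .
\]
Now let $z,\zeta>0$, so that $R_0=R-\varphi_+(z)R_c(\zeta)/I_c$ and $\varrho=((\epsilon+z)/(\epsilon+\zeta))^q$. If $\zeta\ge\min(z,\lambda)$, then
\[
\varrho\le2^q\Big(\frac{\lambda+z}{\lambda+\zeta}\Big)^q\le2^q\Big(1+\frac{|z-\zeta|}{\lambda}\Big)^q .
\]
Hence $\varrho|R|\le C\lambda$ and $\varrho|\varphi_+(z)R_c(\zeta)/I_c|\le C\lambda\ee^{-z/2\lambda}(1+z/\lambda)^q\le C\lambda$. If $\zeta<\min(z,\lambda)$, then $R_0=\varphi_+(z)\omega(\zeta)/I_c$ with $\omega=\varphi_-I_c/W-R_c$. This function vanishes on the negative side and solves $\omega''=s\omega+c$. Consequently
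\[
|\omega(\zeta)|=\Big|\int_0^\zeta\frac{\sinh k(\zeta-\zeta')}{k}\,c(\zeta')\,d\zeta'\Big|\le C\zeta^{q+2}.
\]
Since $\varrho\le(z/\zeta)^q$, we get $\varrho|R_0|\le C\ee^{-z/2\lambda}z^q\zeta^2\lambda^{-q-1}\le C\lambda$. The case $z,\zeta<0$ follows by the substitution $(z,\zeta)\mapsto(-\zeta,-z)$, which exchanges the roles of $b$ and $c$.

\textit{Step 3: the filter.} Fix an integer $j$ with $2j\ge m+3$, and let $F(s)=1-(1-(1+\epsilon^2s)^{-j})^j$. Then
\[
|F|\le C\min(1,\lambda/\epsilon)^{2j},\qquad |1-F|\le C\min(1,\epsilon/\lambda)^{2j}.
\]
In particular, for each $\epsilon$ the function $F/G$ is bounded and holomorphic on the half-plane. Let $R_\epsilon=R-FR_b(z)R_c(\zeta)/G=FR_0+(1-F)R$. We have
\begin{equation}\label{three}
\varrho|R_\epsilon|\le C\lambda,\qquad \frac{|FR_b|}{|sG|\,\rho}\le C\lambda,\qquad |1-F|\Big(\frac1{|s|}+\rho|R_c|\Big)\le C\min(\lambda,\epsilon)^2 .
\end{equation}
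For $\lambda\ge\epsilon$, the first bound follows from the second expression of $R_\epsilon$, \eqref{key} and \eqref{crude}. For $\lambda<\epsilon$, it follows from the first expression, \eqref{Gsize} and \eqref{crude}. The other two bounds follow directly from \eqref{Gsize} and \eqref{crude}.

\textit{Step 4: the closed loop.} With hats denoting Laplace transforms, the feedback is
\[
\hat u=-\frac FG\,\hat w,\qquad \hat w=\hat y-\hat r-G\hat u .
\]
Put $\xi=x-\ee^{tA}x_0$, $h=f(\cdot,x)$ and $w_0=\langle\ee^{tA}x_0,c\rangle-r$. Then $w_0(0)=0$, $|\dot w_0|\le C\|x_0\|+\|\dot r\|_\infty$ and $\hat w=\hat w_0+\int R_c\hat h$. The closed loop is therefore equivalent to the first of the two identities
\begin{equation}\label{loop}
\hat\xi=\int R_\epsilon(\cdot,\zeta)\hat h(\zeta)\,d\zeta-\frac{FR_b}{sG}\,\widehat{\dot w_0},\qquad
\hat y-\hat r=(1-F)\Big(\frac{\widehat{\dot w_0}}{s}+\int R_c\hat h\Big),
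\end{equation}
and it implies the second. For $a\ge a_0$ let $\|\xi\|_*^2=\int_0^\infty\ee^{-2at}\|\xi(t)/\rho\|^2dt$. By \eqref{three} and the Paley--Wiener theorem, the operator $h\mapsto\xi$ in \eqref{loop} is causal and has norm at most $Ca^{-1/2}$ for $\|\cdot\|_*$, uniformly in $\epsilon$. The map $\xi\mapsto h$ is $L$-Lipschitz for the same norm, because $f$ acts pointwise.

Choose $a$ with $CLa^{-1/2}\le1/2$. The contraction principle gives a solution, which by causality is unique on every bounded interval. The second bound in \eqref{three} and $1/\rho\le C$ yield $\|h\|_*\le C_L(1+\|x_0\|+\|\dot r\|_\infty)$. Finally, $\min(\lambda,\epsilon)^2=\min(|s|^{-1},\epsilon^2)$ has $L^2$ norm at most $2\epsilon$ on the line $\re s=a$. Laplace inversion of the second identity in \eqref{loop}, the third bound in \eqref{three} and the Cauchy--Schwarz inequality give \eqref{toucherr}.\qed
\end{pf}

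To deduce Theorem \ref{main}(c), restart this controller at each integer time $i$ with the reference $r=\yr+\phi(i)e(i)/\phi$. Then $r(i)=y(i)$ and $\phi e=\phi(i)e(i)+\phi\,(y-r)$. By \eqref{toucherr}, one can choose $\epsilon$ from $\|x(i)\|$ and $e(i)$ so that $\phi|y-r|<1-\phi(i)|e(i)|$ on $[i,i+1]$ for every $f\in\mathcal F_L$. This defines a strategy that achieves \eqref{funnel}.

\subsection{Separated profiles}

The obstruction in this case is local, and we state it for arbitrary actuators.

\begin{assum}\label{Agap}
No input acts in the open set $\mathcal U\subset\R^n$, in the sense that the state is a continuous distributional solution of $\partial_tx=\Delta x+f$ on $\R^+\times\mathcal U$. The initial state is of class $C^2$ on $\mathcal U$. The output is $y(t)=\int x(t,z)\,c(dz)$, where $c$ is a nonzero continuous density or a Dirac mass, with compact support in $\mathcal U$.
\end{assum}

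Any number of distributed or boundary inputs may act outside $\mathcal U$, and strategies are understood as in Definition \ref{strategy}. For \eqref{sys} one takes $\mathcal U=\Omega\setminus\supp b$, and continuity follows from interior parabolic regularity. Let $\mathcal G_L$ be the set of $g\in C^\infty(\R^n\times\R)$ such that $|\partial_xg|\le L$, and $g(z,x)=0$ if $x=0$ or $z\notin\mathcal U$.

\begin{thm}\label{gap}
Let Assumption \ref{Agap} hold. Let $f_0(z,x)$ be a known measurable reaction term, uniformly Lipschitz in $x$ and with $f_0(\cdot,0)$ bounded, and let $E>0$. There exist $\kappa>0$ and $\sigma\in C_c^\infty(\mathcal U;[0,1])$ with the following property.

Let $0<L\le1$, $t_0\ge0$ and $T=2t_0+2$. Consider any reference and any strategy on the family
\begin{equation}\label{family}
f=f_0(z,x)+g(z,x)+j\,1_{\{t\ge t_0\}}\sigma(z),\qquad g\in\mathcal G_L,\quad j\in\{0,1\},
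\end{equation}
such that $|e|\le E$ on $[0,T]$ for every member. Then one of the two members with $g=0$ satisfies
\[
\sup_{t_0\le t\le t_0+1}|e(t)|\ge\frac{\kappa}{\log(\ee T/L)} .
\]
\end{thm}

For $f_0=0$ and $t_0=0$, the family \eqref{family} is contained in $\mathcal F_L$. Taking $x_0=0$, $\yr=0$, $E=1$ and a large constant $\phi$, we obtain Theorem \ref{main}(d). For large $t_0$ the theorem limits what can be gained by learning: a nonincreasing error bound that is guaranteed in the presence of load steps cannot decay faster than a multiple of $1/\log t$.

The idea of the proof is as follows. A quick reaction at the sensor requires a huge state between the sensor and the actuators. Such a state explores values at which $f$ has never been observed. A small modification of $f$ at those values forces a still larger state, and repeating this leads to blow-up before time $T$.

We first fix the geometry. Choose $\ell\in(0,1]$ such that the closed $\ell$-neighbourhood of $\supp c$ lies in $\mathcal U$. Choose a finite set $Z$, consisting of points where the density is nonzero or of the atom of $c$, such that every point of $\supp c$ is within $\ell/2$ of $Z$. There is $r_0\in(0,\ell/4]$ such that, for each $\bar z\in Z$,
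\begin{equation}\label{sensor}
c\text{ has one sign on }B(\bar z,2r_0),\qquad |c|(B(\bar z,r))\ge r^n/C\quad\text{for }r\le r_0 .
\end{equation}
Let $\psi(z)=1-\dist(z,Z)/\ell$ and $V=\{\psi\ge0\}$. Then $V$ is a compact subset of $\mathcal U$ and $\supp c\subset\{\psi\ge1/2\}$. Fix $\bar z_0\in Z$ and a smooth $\sigma$ with values in $[0,1]$, supported in $B(\bar z_0,r_0)$ and equal to $1$ on $B(\bar z_0,r_0/2)$. Put $\Lambda=\log(\ee T/L)\ge1$. Let $M$ be the Lipschitz constant of $f_0$ plus one, and let $\Gamma(t,z)=(4\pi t)^{-n/2}\ee^{-|z|^2/4t}$. Constants below are independent of $L$, $t_0$ and the strategy.

\begin{lem}\label{local}
Let $V'$ be compact and $0<\tau\le1$. Let $w$ be continuous on $[s,s+\tau]\times V'$ with $w(s,\cdot)=0$, and let $\partial_tw=\Delta w+\mu w+\Theta$ in the interior, where $|\mu|\le M$, $0\le\Theta\le Y$ and $|w|\le Y$. Then $w(s+\tau,\cdot)=w_1+w_2$, where
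\[
\ee^{-M}J\le w_1\le\ee^{M}J,\qquad J(z)=\int_s^{s+\tau}\!\!\int_{V'}\Gamma(s+\tau-t,z-\zeta)\,\Theta(t,\zeta)\,d\zeta\,dt,
\]
and $|w_2(z)|\le CY\ee^{-r^2/(4n\tau)}$ whenever $\overline B(z,r)\subset V'$.
\end{lem}

\begin{pf}
Extend $\mu$ and $\Theta$ by zero, and let $\tilde w$ be the bounded solution of the same equation on $\R^n$ with zero initial value. By comparison, $w_1=\tilde w(s+\tau,\cdot)$ obeys the stated bounds. In $B(z,r)$, the difference $w-\tilde w$ solves the homogeneous equation, starts from zero and is bounded by $CY$. Compare it with
\[
\pm2CY\,\ee^{-\alpha r/\sqrt n}\,\ee^{(\alpha^2+M)(t-s)}\sum_{i=1}^n\cosh\alpha(\zeta_i-z_i),\qquad \alpha=\frac{r}{2\sqrt n\,\tau},
\]
and evaluate at $\zeta=z$, $t=s+\tau$.\qed
\end{pf}

We will also use that $J(z)\le CY\ee^{-r^2/(8\tau)}$ if $z$ is at distance at least $r$ from the spatial support of $\Theta$. The next proposition is the core of the argument. It bounds the state around the sensor although nothing is assumed on the size of the inputs.

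\begin{prop}\label{apriori}
Under the hypotheses of Theorem \ref{gap}, both members with $g=0$ satisfy $|x|\le\ee^{C_1\Lambda}$ on $[0,3T/4]\times\{\psi\ge1/4\}$.
\end{prop}

\begin{pf}
Fix $j$ and write $x^g$ for the state. With a large constant $K$, define
\[
\chi(t)=1-\frac tT,\qquad \mathcal N(t,z)=\frac{K}{(\chi(t)\psi(z))^{8}},\qquad \Psi=\ee^{-\Lambda\mathcal N},\qquad S(g)=\max_{[0,T]\times V}\Psi|x^g|,
\]
where $\Psi=0$ if $\chi\psi=0$. Each $S(g)$ is finite by continuity. It suffices to prove that $S(0)<1$. For $t<0$ we extend $\Psi$ and $x^g$ by their values at $t=0$. Then $|\partial_tx^g-\Delta x^g|\le C(1+|x^g|)$ in the interior of $V$ for all $t<T$. In this proof the constants $C$ are independent of $K$, and all inequalities are meant for $K$ sufficiently large.

\textit{Step 1: scales.} Let $g\in\mathcal G_L$ with $S=S(g)\ge1$, and let the maximum be attained at $(t_*,z_*)$ with $t_*\ge0$. Put
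\[
N=\mathcal N(t_*,z_*)\ge K,\quad x_*=x^g(t_*,z_*),\quad X=|x_*|=S\ee^{\Lambda N},\quad \tau=\frac1{\Lambda N^{3/2}},\quad h=N^{-3/4},\quad \eta=\frac\tau T .
\]
Both $\chi(t_*)$ and $\psi(z_*)$ are at least $N^{-1/8}$. Let $V'=\{\psi\ge\psi(z_*)/4\}$. On $[t_*-\tau,t_*+\tau]\times V'$ we have $\chi\ge\chi(t_*)/2$, and therefore
\begin{equation}\label{slow}
\Psi\ge\ee^{-8^8\Lambda N},\qquad |\partial_t\log\Psi|+|\nabla\log\Psi|\le C\Lambda N^{9/8}\le\frac1{8\tau}
\end{equation}
almost everywhere. Also $\overline B(z_*,2h)\subset\{\psi\ge\psi(z_*)/2\}$. By \eqref{slow}, $|x^g|\le2X$ when $|t-t_*|\le\tau$ and $|z-z_*|\le\tau$. The interior H\"older estimate for the heat equation with bounded right-hand side \citep{Lieberman}, on a parabolic cylinder of radius $\tau$, gives
\begin{equation}\label{plateau}
|x^g(t,z)-x_*|\le CX(\eta^4/\tau)^{1/2}\le\eta X/2\qquad\text{for }|t-t_*|\le\eta^8,\ |z-z_*|\le\eta^4 .
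\end{equation}

\textit{Step 2: an unexplored region.} Consider the set
\[
D=\{(z,x):\ |z-z_*|\le\eta^2,\ |x-x_*|\le\eta X\}.
\]
Let $s\le t_*$ be the first time $t\ge0$ at which $(z,x^g(t,z))\in D$ for some $z$. Since $X\ge\ee^K$ and $x_0$ is bounded on $V$, we have $s>0$. Moreover $\partial_t\log\Psi\le-8/T$ for $t>0$. Hence, for $0\le t\le t_*-\tau$ and $|z-z_*|\le\eta^2$,
\[
|x^g(t,z)|\le\frac{S}{\Psi(t,z)}\le\frac{\ee^{-8\eta}S}{\Psi(t_*,z)}\le\ee^{-7\eta}X<(1-\eta)X .
\]
Thus $s>t_*-\tau$, and \eqref{slow} shows that
\begin{equation}\label{level}
S/2\le\Psi(s,z)|x|\le2S\qquad\text{for all }(z,x)\in D .
\end{equation}
Choose a smooth function $\theta$ supported in $D$, with $0\le\theta\le X$ and $|\partial_x\theta|\le L$, such that $\theta\ge L\eta X/4$ for $|z-z_*|\le\eta^2/2$ and $|x-x_*|\le\eta X/2$. By construction, $\theta$ vanishes along $x^g$ before time $s$.

\textit{Step 3: if $g+\theta\in\mathcal G_L$, then $S(g+\theta)>8S$.} Suppose not, and let $w=x^{g+\theta}-x^g$, so that $\Psi|w|\le9S$. By Definition \ref{strategy}, $w=0$ up to time $s$. Furthermore
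\[
\partial_tw=\Delta w+\mu w+\Theta,\qquad \Theta(t,z)=\theta(z,x^g(t,z))\ge0,
\]
where $\mu$ is a difference quotient of $f_0+g+\theta$ and $|\mu|\le M$. Let $t'=t_*+\tau$. Apply Lemma \ref{local} on $[s,t']\times V'$ with $Y=9X\ee^{8^8\Lambda N}$ and $r=\ell\psi(z_*)/4$. Since $t'-s\le2\tau$ and $r^2/\tau\ge\Lambda N^{5/4}/C$, we obtain $w(t',\cdot)=w_1+w_2$ with $w_1\ge0$ and
\begin{equation}\label{far}
|w_2|\le CX\ee^{8^8\Lambda N-\Lambda N^{5/4}/C}\le X\ee^{-\Lambda N}=S\qquad\text{on }\{\psi\ge\psi(z_*)/2\}.
\end{equation}
By \eqref{plateau}, $\Theta\ge L\eta X/4$ on $[t_*,t_*+\eta^8]\times B(z_*,\eta^4)$. We have $h^2/\tau=\Lambda$, and both $\log(1/L)$ and $\log(1/\eta)$ are at most $C\Lambda\log N$. Therefore
\begin{equation}\label{near}
w_1\ge C^{-1}LX\eta^{4n+9}\,\ee^{-9h^2/(2\tau)}\ge X\ee^{-C\Lambda\log N}\qquad\text{on }\overline B(z_*,2h).
\end{equation}

Assume first that $\dist(z_*,Z)>h$. Let $z'$ be obtained by moving $z_*$ a distance $h$ towards a nearest point of $Z$. Then $\psi(z')\ge(1+h)\psi(z_*)$, so $\mathcal N(t_*,z')\le N(1-h)=N-N^{1/4}$. From \eqref{slow}, \eqref{far} and \eqref{near},
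\[
\Psi(t',z')\,w(t',z')\ge\frac S4\,\ee^{\Lambda N^{1/4}-C\Lambda\log N}>9S,
\]
which is a contradiction.

Assume now that $|z_*-\bar z|\le h$ for some $\bar z\in Z$. Then $\Theta$ is supported in $B(\bar z,r_0)$, so $w_1\le CY\ee^{-r_0^2/(16\tau)}\le S$ outside $B(\bar z,2r_0)$. The bound \eqref{far} holds on $\supp c$, and \eqref{near} holds on $B(\bar z,h)$. With \eqref{sensor},
\[
\Big|\int w(t',z)\,c(dz)\Big|\ge C^{-1}h^nX\ee^{-C\Lambda\log N}-CS\ge S\ee^{\Lambda N/2}>2E .
\]
This is impossible, because both outputs are within $E$ of the reference.

\textit{Step 4: iteration.} Suppose that $S(0)\ge1$, and put $g_0=0$. Given $g_i\in\mathcal G_L$ with $S_i=S(g_i)\ge1$, Step 2 provides $D_i$, $s_i$ and $\theta_i$, and we set $g_{i+1}=g_i+\theta_i$. We show by induction that the $s_i$ increase, that the $D_i$ are disjoint, that $g_{i+1}\in\mathcal G_L$ and that $S_{i+1}>8S_i$. For $i=0$ this is Step 3.

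Let $i\ge1$. Up to time $s_{i-1}$ we have $x^{g_i}=x^{g_{i-1}}$, so $\Psi|x^{g_i}|\le S_{i-1}<S_i/2$ there. Since $x^{g_i}$ meets $D_i$ at time $s_i$, \eqref{level} forces $s_i>s_{i-1}$. If $(z,x)\in D_i\cap D_l$ with $l<i$, then, as $\Psi$ decreases in time,
\[
S_i/2\le\Psi(s_i,z)|x|\le\Psi(s_l,z)|x|\le2S_l,
\]
which contradicts $S_i>8S_l$. The supports are thus disjoint, so $g_{i+1}\in\mathcal G_L$, and Step 3 gives $S_{i+1}>8S_i$.

On $D_i$ we have $|x|\ge S_i/2\to\infty$. Hence the sum $g_\infty=\sum_i\theta_i$ is locally finite and belongs to $\mathcal G_L$. For $l\ge i$, the states $x^{g_l}$ and $x^{g_i}$ coincide up to time $s_i$, and $\theta_l$ vanishes along them on that interval. So $g_\infty$ and $g_i$ take the same values along $x^{g_i}$ up to time $s_i$, and Definition \ref{strategy} gives $x^{g_\infty}=x^{g_i}$ on $[0,s_i]$. It follows that $S(g_\infty)\ge S_i/2$ for all $i$, whereas $S(g_\infty)$ is finite. Thus $S(0)<1$, and the proposition holds with $C_1=16^8K$.\qed
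\end{pf}

\noindent\textbf{Proof of Theorem \ref{gap}.} Let $w$ be the state for $(g,j)=(0,1)$ minus the state for $(g,j)=(0,0)$. It vanishes up to time $t_0$, and afterwards $\partial_tw=\Delta w+\mu w+\sigma$ with $|\mu|\le M$. By Proposition \ref{apriori}, Lemma \ref{local} applies on $[t_0,t_0+\tau]\times\{\psi\ge1/4\}$ for any $\tau\le1$, with $Y=2\ee^{C_1\Lambda}$ and with $r=\ell/4$ at every point of $\supp c$. We have $J\ge\tau/C$ on $B(\bar z_0,r_0/4)$ and $J\le C\ee^{-r_0^2/(8\tau)}$ outside $B(\bar z_0,2r_0)$. By \eqref{sensor},
\[
\Big|\int w(t_0+\tau,z)\,c(dz)\Big|\ge\frac{\tau}{C_2}-C_2\exp\Big(C_1\Lambda-\frac1{C_2\tau}\Big).
\]
Take $\tau=\kappa_1/\Lambda$ with $\kappa_1\le1/(2C_1C_2)$. The exponent is then at most $-1/(2C_2\tau)$. Since $\tau\le\kappa_1$, the right-hand side is at least $\tau/(2C_2)$ if $\kappa_1$ is small enough. One of the two errors is therefore at least $\kappa_1/(4C_2\Lambda)$ in absolute value.\qed

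\section{Applications}\label{appl}

\subsection{Heated rod}

Let $\Omega$ be an interval. Call a \emph{spline profile} a nonzero piecewise polynomial $C^2$ function, with finitely many pieces, whose support is a compact interval in $\Omega$. Two such supports either share an interval, on which $bc\ne0$ almost everywhere, or share exactly one point, at which both profiles vanish like powers, or are disjoint. Up to a translation and a reflection, Theorem \ref{main} therefore gives $L^*$ for every pair of spline profiles. For nonnegative profiles the answer is purely geometric.

\begin{cor}
Let $b$ and $c$ be nonnegative spline profiles. If their supports intersect, funnel control is feasible on $\mathcal F_L$ for every $L>0$. Otherwise it is feasible for no $L>0$.
\end{cor}

In particular, an arbitrarily small translation of the sensor can change $L^*$ from $\infty$ to $0$.

A finite threshold occurs on $\Omega=(0,\pi)$ for $b=\sin z+\sin2z$ and $c=\sin z-\sin2z$. The transfer function $\frac{3\pi}{2}(s+1)^{-1}(s+4)^{-1}$ is stable and has no zeros. Here $\langle b,c\rangle=0$, $\langle\Delta b,c\rangle=3\pi/2$ and $\int|bc|=\int_0^\pi|\sin z\sin3z|\,dz=3\sqrt3/4$. Hence $L^*=2\pi/\sqrt3$.

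\subsection{Core temperature of a slab}

Consider a reacting slab whose faces are held at the temperature $u$ and whose core temperature is measured:
\begin{equation}\label{slab}
\partial_tx=\partial_{zz}x+f(z,x)\ \text{ on }(-1,1),\qquad x(t,\pm1)=u(t),\qquad x(0,\cdot)=0,\qquad y(t)=x(t,0).
\end{equation}
Fix a reference with $\yr(0)=0$, $|\yr|\le1$ and $|\dot y_{\mathrm{ref}}|\le1$. Let $\varepsilon(L)$ be the infimum of $\sup_{f\in\mathcal F_L}\sup_{t\ge0}|e(t)|$ over all strategies with locally bounded inputs. The next result shows that the dependence on $L$ in Theorem \ref{gap} is optimal.

\begin{thm}\label{slabthm}
There is an absolute constant $C$ such that, for $0<L\le1/8$,
\[
\frac{1}{C\log(1/L)}\le\varepsilon(L)\le\frac{C}{\log(1/L)} .
\]
The upper bound is achieved by a linear time-invariant output feedback for which $|u|$ and $|x|$ are at most $C/L$.
\end{thm}

\begin{pf}
The lower bound follows from Theorem \ref{gap} with $f_0=0$, $t_0=0$ and $E=1$. For the upper bound, all signals are extended by zero to negative times.

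\textit{Step 1: the controller.} The input acts on the output by convolution with a kernel $G$, where $\hat G(s)=1/\cosh\sqrt s=\prod_{i\ge1}(1+s/\lambda_i)^{-1}$ and $\lambda_i=(i-\frac12)^2\pi^2$. Define $\nu>0$ by $\cosh\sqrt{2\nu}=1/(4L)$. Let $F$ be the probability measure on $\R^+$ with $\hat F(s)=\prod_i\frac{\lambda_i+\nu}{s+\lambda_i+\nu}$. Its mean is
\[
\tau=\sum_i\frac1{\lambda_i+\nu}=\frac{\tanh\sqrt\nu}{2\sqrt\nu}\le\frac{C}{\log(1/L)} .
\]
We have
\[
\frac{\hat F(s)}{\hat G(s)}=\prod_i\Big(1+\frac\nu{\lambda_i}\Big)\Big(1-\frac{\nu}{s+\lambda_i+\nu}\Big).
\]
The $i$th factor is the transform of a measure whose distance to the Dirac mass $\delta_0$ in total variation is $2\nu/\lambda_i$. The product therefore converges to the transform of a measure $Q$ with $G*Q=F$, whose total variation is at most $\prod_i(1+2\nu/\lambda_i)=1/(4L)$. The feedback is
\[
u=Q*(2\delta_0-F)*(\yr-w),\qquad w=y-G*u .
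\]

\textit{Step 2: boundedness.} Let $h=f(\cdot,x)$, and let $\xi$ solve the heat equation with source $h$ and zero initial and boundary values. Then $w=\xi(\cdot,0)$. The maximum principle gives $\|\xi\|_\infty\le\frac12\|h\|_\infty$ and $\|x-\xi\|_\infty\le\|u\|_\infty$. The closed loop is thus a causal fixed point equation for $x$ in $L^\infty$, with Lipschitz constant at most $\frac L2(1+\frac3{4L})\le\frac12$. Its solution satisfies $L\|x\|_\infty\le\frac34+\frac12\|h\|_\infty$. Since $\|h\|_\infty\le1+L\|x\|_\infty$, we get $\|h\|_\infty\le7/2$, and the bounds on $u$ and $x$ follow.

\textit{Step 3: the error.} By construction, $e=(\delta_0-F)*(\delta_0-F)*(w-\yr)$. For any signal $v$ we have $\|(\delta_0-F)*v\|_\infty\le\min(2\|v\|_\infty,\tau\|\dot v\|_\infty)$. Hence the reference contributes at most $2\tau$. By the method of images,
\[
w(t)=\int_0^\infty\!\!\int_{-1}^1\Gamma_0(r,\zeta)\,h(t-r,\zeta)\,d\zeta\,dr,\qquad \Gamma_0(r,\zeta)=\sum_{l\in\mathbb Z}(-1)^l\,\Gamma(r,\zeta-2l),
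\]
and $\int_{-1}^1|\partial_r^i\Gamma_0|\,d\zeta\le Cr^{-i}$ for $i=0,1,2$. Split the kernel with a smooth cutoff in $r/\tau$ that equals $1$ for $r\le\tau$ and $0$ for $r\ge2\tau$. This gives $w=w'+w''$, where $|w'|\le C\tau$ and the second time derivative of $w''$ is bounded by $C/\tau$. Therefore $\|e\|_\infty\le2\tau+4C\tau+\tau^2\cdot C/\tau\le C\tau$.\qed
\end{pf}

To within a constant factor, halving the guaranteed error in \eqref{slab} thus requires squaring the Lipschitz constant of the unknown reaction term.

\section{Conclusion and perspectives}\label{concl}

For semilinear heat equations, the extension of funnel control beyond relative degree one depends on the relative position of the actuator and the sensor. Orthogonal overlapping profiles tolerate an unknown nonlinearity up to an explicit Lipschitz constant. A contact of finite order on a rod tolerates every Lipschitz constant. A gap around an interior sensor tolerates none, and for the slab the attainable accuracy is logarithmic in the size of the uncertainty.

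Several cases are not decided here: the value $L=L^*$ in Theorem \ref{main}(b), contacts of infinite order, several contact points, and touching supports in dimension $n\ge2$. The negative results use reaction terms that depend on $z$, and the answer may be different for spatially homogeneous kinetics. It would also be useful to find BISBO-type conditions under which the controllers of Propositions \ref{pos} and \ref{touch} have bounded inputs when $\langle b,c\rangle=0$.

\end{document}
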